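# A Portmanteau Proof of Fixed-Set Inference for Shared-Donor Synthetic Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoshino and Nakakita (2026) show that one joint law for a vector of estimated group effects yields simultaneous intervals, limit laws for quadratic summaries, a confidence region, and a homogeneity test. We give a simpler proof of their reporting theorem. Its three calibration claims concern the same event: the norm of a linear image of the estimation error does not exceed its bootstrap quantile. This event and its complement each contain an open set, and the limiting probabilities of the two open sets add to one. The portmanteau inequality then gives all three claims, without any argument that critical values or distribution functions converge. The original statement leaves three conventions implicit. We state them and show by example that none can be dropped.

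**Key Words:** bootstrap calibration; fixed-set inference; portmanteau theorem; random limit law; synthetic control.

## 1 Introduction

When several treated groups are compared with one donor pool, their estimated effects are dependent. Hoshino and Nakakita (2026), henceforth HN, therefore base every reported summary on a joint bootstrap law for the effect vector. Their Theorem 1 justifies this procedure.

The substantive step in that theorem is the passage from weak convergence to coverage. The limit law may be random, the statistics have estimated scales, and continuity is assumed only at the critical value.

A scalar calculation shows how to take this step directly. Let $T$ be a statistic, $\rho$ its bootstrap law, and $c$ any $(1-\alpha)$-quantile of $\rho$. Then
$$
\rho\{(T,\infty)\}>\alpha\ \Longrightarrow\ T<c,
\qquad
\rho\{(-\infty,T)\}>1-\alpha\ \Longrightarrow\ T>c .
$$
Both premises are open conditions on the pair $(T,\rho)$. In the limit, $T$ is a draw from $\rho$, and the premises have probabilities $1-\alpha$ and $\alpha$. These numbers are therefore asymptotic lower bounds for coverage and noncoverage. Since they add to one, both bounds are attained.

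### 1.1 Contribution and scope

We prove all four parts of HN's Theorem 1 from this observation and one bounded-Lipschitz estimate. The original proof, the only one we know of, treats the studentized maximum, the region norm, and the homogeneity statistic separately. For each, it obtains a sampling limit and a conditional bootstrap limit, and then takes the passage to coverage as known. We prove that passage once, with the estimated scale and the random limit included. Only ordinary weak convergence is used. No conditional mapping theorem, quantile consistency, or Pólya-type uniformity is needed.

We retain every conclusion, and allow random, non-Gaussian, singular, and noncentered limits. One qualification is necessary. Under its most literal reading the printed theorem is false; for example, its assumptions do not imply the convergence of variance traces that its proof uses. Section 2.3 states the three conventions under which we read it, and Appendix B gives a counterexample to dropping each.

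For completeness we also prove HN's Theorem 2, on donor loadings. That proof condenses their algebra and contains no new idea.

### 1.2 Relation to existing work

The textbook coverage result assumes a nonrandom limit with a continuous distribution function (van der Vaart, 1998, Lemma 23.3). For nonrandom limits, Bücher and Kojadinovic (2019) show that conditional bootstrap statements can be replaced by unconditional joint convergence. Bootstrap calibration of simultaneous sets by a maximum is also classical (Beran, 1988).

The closest argument is that of Cavaliere and Georgiev (2020, Theorem 3.1 of the arXiv version), from whom we take the idea of following a statistic jointly with its bootstrap law. They assume joint convergence with the bootstrap distribution function in Skorokhod space, and a limit distribution function that is everywhere continuous. Kojevnikov (2026) obtains conditional coverage through the Kolmogorov distance and a Pólya-type argument. HN's hypotheses allow atoms away from the critical value, so they supply neither everywhere continuity nor Kolmogorov convergence.

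Our ingredients are standard. Lemma A.1 is a version of a familiar property of stable convergence (Häusler and Luschgy, 2015, Theorem 3.7). The open sets in Lemma A.2 express the classical semicontinuity of the smallest and largest quantile. Both lemmas are proved in full below; our contribution is the reduction of the theorem to them.

## 2 Targets and the Joint First-Stage Experiment

### 2.1 Targets

Fix the number $G$ of treated groups and a level $\alpha\in(0,1)$. Let $M=I-G^{-1}\mathbf 1\mathbf 1^\top$, and let $H_Z$ be the orthogonal projection onto the span of the centered moderators. For symmetric $H$, put $Q_H(v)=G^{-1}v^\top Hv$. Total heterogeneity, explained heterogeneity, and the explained share are
$$
V=Q_M,\qquad V_{\rm expl}=Q_{H_Z},\qquad R^2=V_{\rm expl}/V,
$$
the last being defined only where $V>0$. Because $\operatorname{range}(H_Z)\subset\operatorname{range}(M)$, each takes the same value at $v$ and $Mv$, and $0\le V_{\rm expl}\le V$.

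### 2.2 Joint first-stage experiment

The estimated effect vector is
$$
\widehat\tau_n=\mu_n+a_n^{-1}Z_n+r_n,\qquad \mu_n=\tau_n+b_n,\qquad a_n\to\infty,
$$
where $\tau_n$ is the causal effect and $b_n$ is counterfactual mismatch. Let $\mathcal F_n$ and $\mathcal F_\infty$ be the design sigma-fields, $Z_n^*$ a bootstrap draw, and $Z$ the limiting error. A star denotes conditioning on the data. Write
$$
\nu_n=\mathcal L(Z_n\mid\mathcal F_n),\qquad
\nu_n^*=\mathcal L^*(Z_n^*),\qquad
\nu=\mathcal L(Z\mid\mathcal F_\infty),
$$
and let $\Omega_n,\widehat\Omega_n,\Omega$ be the respective covariance matrices. The distance $d_{\rm BL}$ between two laws is the supremum of the difference of their integrals over $\mathrm{BL}_1$, the 1-Lipschitz functions bounded by one.

The trace-corrected estimator and its remainder are
$$
\widehat Q_{H,n}=Q_H(\widehat\tau_n)-\frac{\operatorname{tr}(H\widehat\Omega_n)}{Ga_n^2},
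\qquad
\mathcal R_{H,n}=Q_H(\widehat\tau_n)-Q_H(\mu_n+a_n^{-1}Z_n).
\tag{1}
$$
The finite collection $\mathscr L_n$ of reported linear maps contains the target coefficients and the region map $S_nM$ used below. The reported quadratic matrices form a fixed collection $\mathscr H=\{H_1,\dots,H_K\}$ containing $M$.

**Assumption 1 (HN's joint interface).**

- **(J1)** $d_{\rm BL}(\nu_n,\nu)\to_p0$ and $d_{\rm BL}(\nu_n^*,\nu_n)\to_p0$.
- **(J2)** $L(\widehat\Omega_n-\Omega_n)L^\top=o_p(1)$ for $L\in\mathscr L_n$.
- **(J3)** $\operatorname{tr}\{H(\widehat\Omega_n-\Omega_n)\}=o_p(1)$ for $H\in\mathscr H$.
- **(J4)** $a_nLr_n=o_p(1)$ for $L\in\mathscr L_n$. For $H\in\mathscr H$, $a_n\mathcal R_{H,n}=o_p(1)$ in the regular regime, and $a_n^2\mathcal R_{H,n}=o_p(1)$ in the boundary regime, where $a_nH\mu_n$ converges.

HN also impose conditions for estimating the covariance of quadratic summaries and for centering them. We do not need these.

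### 2.3 Conventions

Coefficients converge in probability, which includes ordinary convergence when they are nonrandom. Call a random element a *design limit* if it is $\mathcal F_\infty$-measurable and is the limit in probability of $\mathcal F_n$-measurable elements. Constants are design limits, and so is $\nu$ by (J1). Tuples and continuous functions of design limits are design limits.

**(C1) Limits of coefficients are design limits.** For $\mathcal F_n$-measurable coefficients with $\mathcal F_\infty$-measurable limits, this holds by definition. It therefore concerns only the estimated region metric. There it is automatic if the limit is nonrandom, if $\mathcal F_\infty\subset\mathcal F_n$, or, by martingale convergence, if $\mathcal F_n\uparrow\mathcal F_\infty$.

**(C2) Continuity at the quantile refers to every quantile.** A $(1-\alpha)$-quantile of $T$ is a number $c$ with $P(T>c)\le\alpha$ and $P(T<c)\le1-\alpha$. We call $T$ *continuous at its quantile* if, almost surely, no $(1-\alpha)$-quantile of $\mathcal L(T\mid\mathcal F_\infty)$ is an atom of that law. For a unique quantile this is the usual meaning. Uniqueness is not assumed.

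**(C3) Variance traces are controlled in part (ii).** In the regular regime, $\operatorname{tr}(H\Omega_n)=o_p(a_n)$. In the boundary regime, $\operatorname{tr}(H\Omega_n)\to_p\operatorname{tr}(H\Omega)$. Both hold if $\Omega_n\to_p\Omega$, and HN's proof uses both.

## 3 Inference for Fixed-Set Heterogeneity

### 3.1 Reporting from a joint effect law

**Theorem 1 (HN's reporting theorem).** *Let Assumption 1 hold, with the conventions of Section 2.3.*

**(i)** *If $L_n\in\mathscr L_n$ and $L_n\to L$, then*
$$
a_nL_n(\widehat\tau_n-\mu_n)\rightsquigarrow LZ,
\qquad
d_{\rm BL}\{\mathcal L^*(L_nZ_n^*),\mathcal L(LZ\mid\mathcal F_\infty)\}\to_p0 .
$$
*Let $\ell_{1,n},\dots,\ell_{J,n}$ be target coefficients, possibly including a fixed projection grid, with limits $\ell_j$ and limiting variances $\sigma_j^2=\operatorname{plim}\ell_{j,n}^\top\Omega_n\ell_{j,n}>0$. Put $\widehat s_{j,n}^2=\ell_{j,n}^\top\widehat\Omega_n\ell_{j,n}$, and let $c_n^{\max}$ be a bootstrap $(1-\alpha)$-quantile of $\max_j|\ell_{j,n}^\top Z_n^*|/\widehat s_{j,n}$. If $\max_j|\ell_j^\top Z|/\sigma_j$ is continuous at its quantile, then*
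$$
P\left\{|\ell_{j,n}^\top(\widehat\tau_n-\mu_n)|\le a_n^{-1}c_n^{\max}\widehat s_{j,n}\ \text{ for all }j\right\}\to1-\alpha .
$$

**(ii)** *If $\mu_n\to\mu$, then*
$$
a_n\big(\widehat Q_{H_k,n}-Q_{H_k}(\mu_n)\big)_{k\le K}\rightsquigarrow\big(2G^{-1}\mu^\top H_kZ\big)_{k\le K}.
$$
*When $\nu=N(m,\Omega)$, the limit has conditional means $2G^{-1}\mu^\top H_km$ and covariances $4G^{-2}\mu^\top H_k\Omega H_l\mu$. If $H\in\mathscr H$ is symmetric and idempotent and $a_nH\mu_n\to h$, then*
$$
a_n^2\widehat Q_{H,n}\rightsquigarrow G^{-1}\left\{\|h\|_2^2+2h^\top Z+Z^\top HZ-\operatorname{tr}(H\Omega)\right\}.
$$
*At the causal boundary $H\tau_n=0$, we have $h=0$ exactly when $a_nHb_n\to0$.*

**(iii)** *Let $S_n$ be data measurable, with $S_nM\to S_0M$. Let $c_n^\eta$ be a bootstrap $(1-\alpha)$-quantile of $\|S_nMZ_n^*\|_2$, and set*
$$
\mathcal C_n=\{v\in\operatorname{range}(M):a_n\|S_n(M\widehat\tau_n-v)\|_2\le c_n^\eta\}.
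$$
*If $\|S_0MZ\|_2$ is continuous at its quantile, then $P(M\mu_n\in\mathcal C_n)\to1-\alpha$, and*
$$
\liminf_n P\{\psi(\mu_n)\in\psi(\mathcal C_n)\}\ge1-\alpha
$$
*for $\psi=(V,V_{\rm expl})$. The same holds for $\psi=(V,V_{\rm expl},R^2)$ when $V(\mu_n)>0$ and $P(\inf_{\mathcal C_n}V>0)\to1$. In every case, $[0,1]$ contains all defined values of $R^2$.*

**(iv)** *Suppose $M\mu_n=0$ and $Q_M(Z)$ is continuous at its quantile. The test that rejects when $a_n^2Q_M(\widehat\tau_n)$ exceeds a bootstrap $(1-\alpha)$-quantile of $Q_M(Z_n^*)$ has rejection probability tending to $\alpha$. The plus-one $p$-value from $B$ independent draws has resolution $1/(B+1)$ and tends to the ideal bootstrap $p$-value as $B\to\infty$.*

The proof occupies Appendices A.1 and A.2.

*Remark 1.* HN require $S_n$ to be one-to-one on $\operatorname{range}(M)$. Their proof also uses $\sigma_j^2=\ell_j^\top\Omega\ell_j$ and $a_nr_n=o_p(1)$ for the whole remainder vector. None of these is used here.

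### 3.2 Donor-loading geometry

The companion result does not rely on Assumption 1 or Section 2.3.

**Theorem 2 (HN's concentration regimes).** *Suppose*
$$
\widehat\tau_n-\mu_n=a_{T,n}^{-1}Z_{T,n}-a_{D,n}^{-1}D_nZ_{D,n}+r_n,
$$
*with $a_{T,n}\to\infty$, $a_{D,n}>0$, $(\ell_n^\top Z_{T,n},Z_{D,n})=O_p(1)$, and $\ell_n^\top r_n=o_p(1)$. Put $e_n=\ell_n^\top(\widehat\tau_n-\mu_n)$ and $k_n=a_{D,n}^{-1}D_n^\top\ell_n$.*

**(i)** *If $k_n^\top Z_{D,n}=o_p(1)$, then $e_n=o_p(1)$.*

**(ii)** *If $a_{D,n}\to a_D\in(0,\infty)$, $D_n^\top\ell_n\to d$, and $Z_{D,n}\rightsquigarrow Z_D$, then $e_n\rightsquigarrow-a_D^{-1}d^\top Z_D$. Consistency fails if $P(d^\top Z_D\ne0)>0$.*

**(iii)** *If $(\ell_n^\top Z_{T,n},Z_{D,n})\rightsquigarrow(Z_\ell,Z_D)$, $a_{T,n}\ell_n^\top r_n=o_p(1)$, and $a_{T,n}k_n\to q$, then $a_{T,n}e_n\rightsquigarrow Z_\ell-q^\top Z_D$.*

*For the remaining parts, condition on $\mathcal F_\infty$. Let $D_n\to D$, let $Z_D$ have mean zero and covariance $\Omega_D$, and put $W=DZ_D$ and $\Sigma=D\Omega_DD^\top$.*

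**(iv)** *We have $\ker\Sigma=\ker(\Omega_D^{1/2}D^\top)=\{\ell:\ell^\top W=0\text{ a.s.}\}$. This is the largest subspace on which the donor term vanishes, and its orthogonal complement is $\operatorname{range}(D\Omega_D^{1/2})$.*

**(v)** *Let $\bar d=D^\top(G^{-1}\mathbf 1)$ be the loading of the equal-weight mean. Then $D=\mathbf 1\bar d^\top+MD$, and $D^\top\ell=(MD)^\top\ell$ whenever $\mathbf 1^\top\ell=0$.*

**(vi)** *For $H\succeq0$,*
$$
Q_H(\mu-W)-Q_H(\mu)-\frac{\operatorname{tr}(H\Sigma)}G
=-\frac2G\mu^\top HW+\frac{W^\top HW-\operatorname{tr}(H\Sigma)}G .
\tag{2}
$$
*The following are equivalent: (2) vanishes a.s. for every $\mu$; $HW=0$ a.s.; $H\Sigma H=0$; and $\Sigma^{1/2}H\Sigma^{1/2}=0$. If the third moments of $W$ vanish, the two terms on the right are uncorrelated. For Gaussian $W$, their sum has variance $G^{-2}\{4\mu^\top H\Sigma H\mu+2\operatorname{tr}(H\Sigma H\Sigma)\}$.*

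The proof is in Appendix A.3.

## 4 Discussion

The intervals, the region, and the test differ only in a matrix and a norm. Any further report of that form is calibrated by the same lemma. The proof also separates the two roles of continuity: no atom at the smallest quantile prevents undercoverage, and no atom at the largest prevents overcoverage.

As in HN, the conclusions hold along a given sequence of experiments and concern the sampling center $\mu_n$. Verifying Assumption 1 for a particular first stage and bounding the mismatch $b_n$ remain separate tasks.

## Appendix A. Proofs and Auxiliary Results

We use the following textbook facts (Billingsley, 1999, Chapter 1; Dudley, 2002, Chapter 11). On a separable metric space, $d_{\rm BL}$ metrizes weak convergence, and the resulting space of laws is separable. Weak convergence is preserved by continuous maps, by adjoining convergent constants, and by $o_p(1)$ perturbations. Finally, the portmanteau inequality states that $X_n\rightsquigarrow X$ implies $\liminf_nP(X_n\in U)\ge P(X\in U)$ for every open $U$.

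### A.1 Joint convergence and calibration

**Lemma A.1.** *Assume (J1). If $Y_n\to_pY$ in a separable metric space and $Y$ is a design limit, then $(Z_n,Y_n)\rightsquigarrow(Z,Y)$.*

*Proof.* Choose $\mathcal F_n$-measurable $Y_n'\to_pY$. For $f\in\mathrm{BL}_1$, conditioning on $\mathcal F_n$ and on $\mathcal F_\infty$ gives
$$
\begin{aligned}
|Ef(Z_n,Y_n')-Ef(Z,Y)|
&=\left|E\left[\int f(z,Y_n')\,\nu_n(dz)-\int f(z,Y)\,\nu(dz)\right]\right|\\
&\le E\,d_{\rm BL}(\nu_n,\nu)+E\{2\wedge d(Y_n',Y)\}.
\end{aligned}
$$
This tends to zero by bounded convergence. Since $d(Y_n,Y_n')\to_p0$, we may replace $Y_n'$ by $Y_n$. ∎

**Lemma A.2.** *Assume (J1) and fix a norm. Let data-measurable matrices $A_n$ converge in probability to a design limit $A$, and suppose $T=\|AZ\|$ is continuous at its quantile. If $T_n=\|A_nZ_n\|+o_p(1)$ and $c_n$ is a bootstrap $(1-\alpha)$-quantile of $\|A_nZ_n^*\|$, then $P(T_n\le c_n)\to1-\alpha$.*

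*Proof.* For a matrix $C$ and a law $\rho$, the $(1-\alpha)$-quantiles of $\|Cz\|$ under $z\sim\rho$ form an interval $[c^-(C,\rho),c^+(C,\rho)]$. Consider two sets of triples $(t,C,\rho)$:
$$
\begin{aligned}
U_-&=\{t<c^-(C,\rho)\}=\{\rho(\|Cz\|>t)>\alpha\},\\
U_+&=\{t>c^+(C,\rho)\}=\{\rho(\|Cz\|<t)>1-\alpha\}.
\end{aligned}
$$
Both are open. Indeed, the law of $\|Cz\|-t$ is weakly continuous in $(t,C,\rho)$, so its mass on each open half-line is lower semicontinuous by the portmanteau inequality.

By (J1), $(A_n,\nu_n^*)\to_p(A,\nu)$, which is a design limit. Lemma A.1 and continuous mapping give
$$
(T_n,A_n,\nu_n^*)\rightsquigarrow(T,A,\nu).
$$
Given $\mathcal F_\infty$, the numbers $c^\pm=c^\pm(A,\nu)$ are quantiles of $T$ and are not atoms. Applying the portmanteau inequality to $U_-$ and $U_+$ therefore yields
$$
\begin{aligned}
\liminf_nP(T_n\le c_n)&\ge P(T<c^-)=P(T\le c^-)\ge1-\alpha,\\
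\liminf_nP(T_n>c_n)&\ge P(T>c^+)=P(T\ge c^+)\ge\alpha .
\end{aligned}
$$
The two probabilities on the left add to one for every $n$, which proves the claim. ∎

### A.2 Proof of Theorem 1

*Coverage and size.* Put $T_n=a_n\|A_n(\widehat\tau_n-\mu_n)\|$, with the following choices.

| Part | $A_n$ | Norm | Meaning of $T_n\le c_n$ |
|---|---|---|---|
| (i) | rows $\ell_{j,n}^\top/\widehat s_{j,n}$ | maximum | all intervals cover |
| (iii) | $S_nM$ | Euclidean | $M\mu_n\in\mathcal C_n$ |
| (iv) | $G^{-1/2}M$ | Euclidean | the test does not reject |

In the last row we used $M\mu_n=0$ and took square roots of the statistic and its critical value.

Each $A_n$ converges to a design limit by (C1). In the first row this uses (J2), which gives $\widehat s_{j,n}\to_p\sigma_j>0$. The event that some $\widehat s_{j,n}$ is zero has vanishing probability and can be ignored.

In the first two rows, (J4) gives $a_nA_nr_n=o_p(1)$. In the third, (1) and (J4) give
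$$
T_n^2-\|A_nZ_n\|^2=a_n^2\mathcal R_{M,n}=o_p(1),
$$
and $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. Thus $T_n=\|A_nZ_n\|+o_p(1)$ in every row, and Lemma A.2 proves all three claims.

*Limit laws.* By (1), (J3), (J4), and (C3), the linear, regular, and boundary statistics are, respectively,
$$
\begin{aligned}
a_nL_n(\widehat\tau_n-\mu_n)&=L_nZ_n+o_p(1),\\
a_n\{\widehat Q_{H_k,n}-Q_{H_k}(\mu_n)\}&=G^{-1}(2\mu_n+a_n^{-1}Z_n)^\top H_kZ_n+o_p(1),\\
a_n^2\widehat Q_{H,n}&=G^{-1}\{\|a_nH\mu_n+HZ_n\|_2^2-\operatorname{tr}(H\Omega_n)\}+o_p(1).
\end{aligned}
\tag{3}
$$
Apply Lemma A.1 with $Y_n$ equal to $L_n$, to $(\mu_n,a_n^{-1})$, and to $(a_nH\mu_n,\operatorname{tr}(H\Omega_n))$. Continuous mapping gives the three limits, the second jointly in $k$. To expand the square in the third, use $Hh=h$. The bootstrap limit in (i) holds because $(L_n,\nu_n^*)\to_p(L,\nu)$ and the law of $Cz$ under $\rho$ is continuous in $(C,\rho)$.

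*Remaining assertions.* The moments in (ii) are those of a linear function of $Z$. If $H\tau_n=0$, then $a_nH\mu_n=a_nHb_n$. In (iii), $M\mu_n\in\mathcal C_n$ implies $\psi(\mu_n)=\psi(M\mu_n)\in\psi(\mathcal C_n)$; for the ratio, intersect with the event $\{\inf_{\mathcal C_n}V>0\}$. The set $[0,1]$ comes from $0\le V_{\rm expl}\le V$. In (iv), the plus-one value is $(1+N_B)/(B+1)$, where $N_B$ counts the draws at least as large as the observed statistic, and the law of large numbers gives its limit. ∎

### A.3 Proof of Theorem 2

Parts (i) and (ii) follow from $e_n=-k_n^\top Z_{D,n}+o_p(1)$. Part (iii) follows from $a_{T,n}e_n=\ell_n^\top Z_{T,n}-a_{T,n}k_n^\top Z_{D,n}+o_p(1)$. Part (v) is the identity $I=G^{-1}\mathbf 1\mathbf 1^\top+M$ applied to $D$.

For any factorization $\Sigma=FF^\top$ and any matrix $C$, the centered vector $CW$ has covariance $(CF)(CF)^\top$. Hence
$$
CW=0\ \text{a.s.}\iff C\Sigma C^\top=0\iff CF=0 .
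$$
Taking $C=\ell^\top$ and $F=D\Omega_D^{1/2}$ proves (iv), because $\ker\Sigma=\ker F^\top=\operatorname{range}(F)^\perp$. Taking $C=H$ and $F=\Sigma^{1/2}$ links the last three conditions in (vi), because $HF=0$ is equivalent to $F^\top HF=0$ when $H\succeq0$.

Identity (2) is the expansion of a square. It is affine in $\mu$ with gradient $-2HW/G$, so vanishing at zero and at the coordinate vectors forces $HW=0$. Conversely, $HW=0$ a.s. annihilates the linear term, $W^\top HW$, and its mean $\operatorname{tr}(H\Sigma)$.

The covariance of the two terms is a linear combination of third moments. For Gaussian $W$, the form $W^\top HW$ has the law of $\sum_i\lambda_iN_i^2$, where the $N_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$. Its variance is $2\sum_i\lambda_i^2=2\operatorname{tr}(H\Sigma H\Sigma)$. Adding $\operatorname{Var}(2\mu^\top HW)=4\mu^\top H\Sigma H\mu$ and dividing by $G^2$ finishes the proof. ∎

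## Appendix B. Why the Conventions Are Needed

These examples play no part in the proofs. In each, $G=3$, $a_n=n$, $\mu_n=r_n=0$, $\mathcal F_n$ is trivial, $Z$ is independent of $\mathcal F_\infty$, and $Z_n^*$ is an independent copy of $Z_n$. Thus $\nu_n^*=\nu_n$ and $\widehat\Omega_n=\Omega_n$, so HN's full Assumption 1 holds as soon as $Z_n\rightsquigarrow Z$. Let $e$ be a unit vector in $\operatorname{range}(M)$, and let $N_1,N_2$ be independent standard normals. Except in the first example, $\mathcal F_\infty$ is trivial.

**Without (C1).** Take $Z_n=\xi\sim N(0,I_3)$ for all $n$, and $\mathcal F_\infty=\sigma(\xi)$. With $u=M\xi/\|M\xi\|_2$, put $S_n=S_0=(I+uu^\top)/2$. This matrix is invertible, data measurable, and $\mathcal F_\infty$-measurable. The squared statistic $\|S_nM\xi\|_2^2$ has the law of $N_1^2+N_2^2$, while its bootstrap law is that of $N_1^2+N_2^2/4$. Coverage in (iii) is a constant below $1-\alpha$.

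**Without (C2).** Take $S_n=I$ and $Z_n=X_ne$. For large $n$, let $X_n$ be uniform on $[0,1]$ with probability $1-\alpha-1/n$, and equal to $2$ otherwise. The limit distribution function is continuous at its smallest $(1-\alpha)$-quantile, which is $1$. Yet the bootstrap quantile is $2$, so coverage in (iii) equals one.

**Without (C3).** Take $Z_n=(N_1+n^2\epsilon_n)e$, where $\epsilon_n$ is independent of $N_1$, equals each of $\pm1$ with probability $1/(2n^2)$, and is zero otherwise. Then $Z_n\rightsquigarrow N_1e$, but $\operatorname{tr}(M\Omega_n)=1+n^2$. Hence $\widehat Q_{M,n}\to_p-1/3$, and both limits in (ii) fail. This is the familiar gap between bootstrap consistency in law and in variance (Hahn and Liao, 2021).

For nonrandom designs, (C3) is in fact necessary. Without it, the last two lines of (3) acquire the deterministic shifts $-\operatorname{tr}(H_k\Omega_n)/(Ga_n)$ and $-\operatorname{tr}\{H(\Omega_n-\Omega)\}/G$ relative to sequences with the stated limits. If those limits still hold, tightness bounds the shifts. No probability law equals a nonzero translate of itself, so the shifts tend to zero.

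## References

Beran, R. (1988). Balanced simultaneous confidence sets. *Journal of the American Statistical Association* 83, 679–686.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Bücher, A., and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability* 32, 1145–1165.

Cavaliere, G., and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* 88, 2547–2574. arXiv:1911.12779.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Hahn, J., and Liao, Z. (2021). Bootstrap standard error estimates and inference. *Econometrica* 89, 1963–1977.

Häusler, E., and Luschgy, H. (2015). *Stable Convergence and Stable Limit Theorems*. Springer.

Hoshino, T., and Nakakita, M. (2026). Shared-donor inference for fixed-set heterogeneity in synthetic difference-in-differences. arXiv:2607.08324, version dated September 6, 2026.

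Kojevnikov, D. (2026). On the conditional consistency of the bootstrap. arXiv:2611.02243.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
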